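\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\bm{X}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\T}{^{\intercal}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\Red}{Red}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Code Lengths and Volume Saturation in Linear Regression:\\ A Non-Asymptotic Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical minimum description length (MDL) formula uses a model volume that degenerates when the dimension $D$ exceeds the sample size $N$. For power-constrained linear regression, Cheema and Sugiyama bounded a regularized version of this formula from above. We determine the two code lengths that the formula is meant to approximate, including their constant terms. The minimax redundancy of isotropic regression equals the channel capacity plus an explicit correction. For $D>N$ the error is $O(1/(D-N))$, uniformly in the signal-to-noise ratio. The minimax regret of an arbitrary design equals a tuned log-determinant minus an explicit logarithm. Here the error is bounded by an absolute constant, and it vanishes as an effective dimension grows. The earlier general characterization held up to multiplicative constants. For isotropic designs both formulas have closed forms, which show that the redundancy saturates in $D$ and the regret does not.
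\end{abstract}

\section{Introduction}

Model selection weighs the fit of a model against its complexity. Criteria such as AIC and BIC charge a fixed price for each parameter. The double descent phenomenon \cite{belkin,hastie} shows that this price can be misleading when the number of parameters $D$ exceeds the number of observations $N$. It is therefore natural to ask how many nats an over-parameterized model really costs.

Cheema and Sugiyama \cite{cs} studied this question for linear regression with Gaussian features and a hard power constraint. They introduced a regularized model volume $V_{\rm reg}$, and their main result \cite[Theorem 3]{cs} states that, for $D>N$,
\begin{equation}\label{eq:cs}
\frac D2\log\frac{N}{2\pi e}+\E[\log V_{\rm reg}]\le \frac D2\log\frac{ND}{2\pi e}+\frac N2\log(1+\mathrm{SNR})+\log\mathbb B^D(1),
\end{equation}
where $\mathbb B^D(r)$ is the volume of the $D$-ball of radius $r$. This bound is one-sided, and for $N\ge2$ it grows linearly in $D$. Moreover, its left side comes from an expansion for fixed $D$ and large $N$, so it need not be close to an optimal code length when $D>N$.

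In this paper we replace \eqref{eq:cs} by \emph{two-sided formulas for the optimal code lengths themselves}, valid for all $N$, $D$ and SNR. Theorem~\ref{thm:red} treats the average case, which is the setting of \eqref{eq:cs}. Theorem~\ref{thm:reg} treats the worst case, for every design matrix. Theorem~\ref{thm:closed} evaluates both in closed form.

\subsection{Model Selection and Code Length}

MDL measures a model by the excess length of its best universal code. Averaging this excess over the data gives the \emph{minimax redundancy}. Maximizing it over the data gives the \emph{minimax regret} \cite{shtarkov}. For a regular model of fixed dimension, with Fisher information $\mathcal I$ per observation, the minimax redundancy is \cite{cb}
\begin{equation}\label{eq:classical}
\frac D2\log\frac N{2\pi e}+\log\int\sqrt{\det\mathcal I(\bm\theta)}\,d\bm\theta+o(1)\qquad(N\to\infty).
\end{equation}
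The minimax regret has the same expansion with $2\pi$ in place of $2\pi e$ \cite{rissanen}.

Several works go beyond this regime. Dwivedi et al.\ \cite{dwivedi} optimize over a family of ridge codes and find growth of order $\log D$ for $D>N$. Cheng and Spiegel \cite{cheng} use universal compression to decompose the test loss. The minimax redundancy is also a channel capacity. Under an average power constraint this capacity was found by Telatar \cite{telatar}. Under a hard constraint there are structural results and bounds for fixed channel matrices \cite{rassouli,dytso,favano}. We know of no earlier evaluation of the cost of the hard constraint for a random design in high dimension.

\subsection{The Geometry of the Model}

The mean vectors of a power-constrained linear model fill an ellipsoid. Mourtada \cite{mourtada} showed that the minimax regret of a convex Gaussian model is the logarithm of a weighted sum of its intrinsic volumes, known as the Wills functional. The classical expansion keeps only the top-dimensional term. Each intrinsic volume of an ellipsoid can be written through elliptic-type integrals \cite{gsz}, but the size of the sum is not easily read from these.

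The closest earlier result is \cite[Proposition 7.1]{mourtada}. It shows that the regret of an ellipsoid is within universal constant \emph{factors} of the tuned log-determinant $F$ defined in \eqref{eq:F} below. The upper bound by $F$ follows from Gaussian mixture codes \cite{skf}. Recent related estimates \cite{pz,mourtada26} are also sharp up to constant factors. We show that the correct factor is one, and we identify the remaining terms down to the constant.

Our tools are classical: the dual bound on capacity \cite{lm}, Lagrange duality, and saddle-point expansion \cite{daniels}. The main work is to make the errors uniform over all spectra.

\section{Minimax Redundancy and Volume Saturation}

We begin with the average case, and compare the answer with \eqref{eq:cs}. Constants $c,C$, and those implied by $O(\cdot)$, are absolute unless stated otherwise.

\subsection{Isotropic Linear Regression}

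Let $\bm y=\X\bb+\bm\varepsilon$, where $\X\in\mathbb R^{N\times D}$, $\bm\varepsilon\sim\mathcal N(\bm0,\sigma^2\bm I)$ and $\|\bb\|_2^2\le P$. Write $s=\mathrm{SNR}=P/\sigma^2>0$, and rescale so that $\sigma=1$. Let $\mathsf P_{\bb}$ be the density of $\bm y$ given $\X$. The design is \emph{isotropic} if its entries are independent $\mathcal N(0,1)$ variables.

\begin{definition}[Code Lengths]
The minimax redundancy of the isotropic model, and the minimax regret of a given design, are
\[
\Red=\inf_{\mathsf Q}\sup_{\|\bb\|_2^2\le s}\E_{\X}\KL(\mathsf P_{\bb}\,\|\,\mathsf Q),\qquad
\Reg(\X)=\log\int\sup_{\|\bb\|_2^2\le s}\mathsf P_{\bb}(\bm y)\,d\bm y .
\]
The infimum is over all conditional densities $\mathsf Q$ of $\bm y$ given $\X$.
\end{definition}

Let $a_1,\dots,a_D\ge0$ be the eigenvalues of $s\X\T\X$. For $\lambda>0$ put $p_i=a_i/(a_i+\lambda)$ and $q_i=1-p_i$, and define
\[
k(\lambda)=\sum_ip_i,\qquad v(\lambda)=\sum_ip_iq_i,\qquad
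L(\lambda)=\frac12\log\det\Big(\bm I+\frac s\lambda\X\T\X\Big)=-\frac12\sum_i\log q_i .
\]
Then $-2\lambda L'=k$ and $-\lambda k'=v$. The channel capacity used in \cite{cs} is $\mathcal C=\E L(D)$, and Jensen's inequality gives $\mathcal C\le\frac N2\log(1+s)$.

\begin{remark}[The Regularized Volume]\label{rem:cs}
The definition in \cite{cs} is $\log V_{\rm reg}=\frac12\log\det(\frac Ds\bm I+\X\T\X)+\log\mathbb B^D(\sqrt s)$. By Stirling's formula, the left side of \eqref{eq:cs} equals
\[
\frac D2\log N-\frac12\log(\pi D)+\mathcal C+O(1/D).
\]
The right side is the same expression with $\frac N2\log(1+s)$ in place of $\mathcal C$.
\end{remark}

For the rest of this section we take $\lambda=D$ and set
\[
\rho=\frac1D\sum_ip_i^2,\qquad w=D(1-\rho)=\sum_i(q_i^2+2p_iq_i).
\]
Let $\bm\xi$ be the vector $\sqrt{D/s}\,\bb$ in the right singular basis of $\X$. Write $\bm y$ in the left singular basis and put $z_i=\sqrt{q_i}\,y_i$. The model becomes
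\begin{equation}\label{eq:white}
z_i=\sqrt{p_i}\,\xi_i+\sqrt{q_i}\,\varepsilon_i,\qquad \|\bm\xi\|_2^2\le D .
\end{equation}
Coordinates that are pure noise affect none of the divergences below, so we may let $i$ run over $1,\dots,D$. The \emph{Gaussian code} $\mathsf Q_0=\mathcal N(\bm 0,\bm I+\frac sD\X\X\T)$ is the mixture over $\bm\xi\sim\mathcal N(\bm0,\bm I)$, and under it $\bm z$ is standard normal. We improve this code by means of the statistic
\[
W=\sum_ip_i(z_i^2-1),
\]
which is a function of $\bm y$ and $\X\X\T$.

\begin{lem}[Spherical Inputs]\label{lem:sphere}
Fix $\X$, and let $\bm\xi$ be uniform on the sphere $\|\bm\xi\|_2^2=D-\ell$, where $0\le\ell\le D$. Then
\[
\E\KL(\mathsf P_{\bb}\|\mathsf Q_0)=L(D)-\frac{k(D)}{2D}\,\ell,\qquad \E W=-\rho\ell,\qquad \Var W\le2\rho w .
\]
\end{lem}
\begin{proof}
The divergence is $L(D)+\frac12\sum p_i(\xi_i^2-1)$, and $\E\xi_i^2=1-\ell/D$. Together with \eqref{eq:white}, this gives both identities. Up to a constant, $W$ is the sum of the uncorrelated variables $\sum p_i^2\xi_i^2$, $2\sum p_i^{3/2}q_i^{1/2}\xi_i\varepsilon_i$ and $\sum p_iq_i\varepsilon_i^2$. The first has variance
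\[
\frac{2(D-\ell)^2}{D(D+2)}\Big(\sum p_i^4-D\rho^2\Big)\le2\sum p_i^4-2D\rho^2 .
\]
The other two have variances at most $4\sum p_i^3q_i$ and $2\sum p_i^2q_i^2$. These three bounds add up to $2D\rho-2D\rho^2=2\rho w$.
\end{proof}

Under $\mathsf Q_0$ the variance of $W$ is $2\rho D$. The Gaussian code thus spreads $W$ more widely than any admissible parameter does. Our first theorem says that correcting this one variance is all that can be gained, up to the stated error.

\begin{theorem}[Minimax Redundancy]\label{thm:red}
For all $N,D\ge1$ and $s>0$,
\begin{equation}\label{eq:red}
\Red=\mathcal C+\frac12\,\E\Big[\log\Big(1-\rho+\frac1D\Big)+\rho\Big]+O(\tau),\qquad \tau=\big(\E(1+w)^{-2}\big)^{1/2}<1 .
\end{equation}
If $D\ge N$, then
\[
\tau\le\min\Big\{\frac1{1+D-N},\ \frac{1+2s}D\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:red}.
\end{proof}

Each term in \eqref{eq:red} has its own meaning.
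\begin{itemize}
\item The term $\mathcal C$ is the redundancy of the Gaussian code.
\item The logarithmic term is the saving from narrowing the law of $W$ to the variance that the hard constraint allows.
\item The term $\rho/2$ is the price that the narrowed code pays for the remaining fluctuations of $W$.
\end{itemize}
If $D>N$ and $s\to\infty$, then $\rho\to N/D$. In that limit the correction reflects the classical comparison between $N$ coordinates of a point on a sphere and independent Gaussians \cite{df}.

\begin{cor}[Saturation]
For fixed $N$ and $s$, $\Red\to\frac N2\log(1+s)$ as $D\to\infty$. For all $D>N$, the left side of \eqref{eq:cs} equals
\[
\Red+\frac D2\log N-\frac12\E\big[\rho+\log(\pi(1+w))\big]+O\Big(\frac1{D-N}\Big).
\]
\end{cor}
\begin{proof}
For fixed $N$ we have $\rho\le N/D\to0$ and $\X\X\T/D\to\bm I$ in probability. Fatou's lemma and the bound $\mathcal C\le\frac N2\log(1+s)$ give $\mathcal C\to\frac N2\log(1+s)$. Now apply Theorem~\ref{thm:red} and Remark~\ref{rem:cs}.
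\end{proof}

The saturation anticipated in \cite{cs} therefore holds for the whole code length. The term $\frac D2\log N$ in \eqref{eq:cs} is not a cost of coding. It appears because $\X\T\X$ is already the Fisher information of all $N$ observations.

\section{Minimax Regret and Model Volumes}

We now turn to the worst case. A regularized log-determinant is again the leading term, but the design itself determines the regularization.

\subsection{Arbitrary Designs}

Let $\X$ be any non-zero matrix. Since $k$ is decreasing, the equation $k(m)=m$ has a unique positive solution. In this subsection $p_i$, $q_i$ and $v$ are evaluated at $\lambda=m$. Since the derivative of $\lambda/2+L(\lambda)$ is $(\lambda-k(\lambda))/(2\lambda)$, we have
\begin{equation}\label{eq:F}
F:=\min_{\lambda>0}\Big\{\frac\lambda2+L(\lambda)\Big\}=\frac m2+L(m).
\end{equation}

\begin{lem}[Exact Representation]\label{lem:exact}
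Let $a_1,\dots,a_n$ be the non-zero eigenvalues, and let $\bm z\sim\mathcal N(\bm0,\bm I_n)$. Then $\Reg(\X)=F+\log\E e^{-G/2}$, where
\[
G=\max_{t\ge-1}\Big\{t\sum_ip_i(z_i^2-1)-t^2\sum_i\frac{p_iq_iz_i^2}{1+tq_i}\Big\}.
\]
The expression in braces is concave in $t$.
\end{lem}
\begin{proof}
Let $\mathcal E=\{\bm\theta\in\mathbb R^n:\sum\theta_i^2/a_i\le1\}$. Integrating out the directions orthogonal to the range of $\X$ gives
\begin{equation}\label{eq:wills}
e^{\Reg(\X)}=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(\bm y,\mathcal E)^2/2}\,d\bm y .
\end{equation}
By Lagrange duality,
\[
\operatorname{dist}(\bm y,\mathcal E)^2=\max_{\lambda\ge0}\Big\{\sum_i\frac{\lambda y_i^2}{a_i+\lambda}-\lambda\Big\},
\]
and the objective is concave in $\lambda$. Substitute $y_i=z_i/\sqrt{q_i}$ and $\lambda=m(1+t)$. The $i$th summand becomes $z_i^2+tp_iz_i^2-t^2p_iq_iz_i^2/(1+tq_i)$. Since $\sum p_i=m$, the squared distance is $\|\bm z\|_2^2-m+G$. The Jacobian is $e^{L(m)}$.
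\end{proof}

\begin{theorem}[Minimax Regret]\label{thm:reg}
For all $N,D\ge1$, $s>0$ and every non-zero $\X\in\mathbb R^{N\times D}$,
\begin{equation}\label{eq:reg}
\Reg(\X)=F-\frac12\log\frac{1+m+v}{1+2v}+O\Big(\frac1{1+v}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

No assumption is made on the spectrum, so \eqref{eq:reg} describes the Wills functional of every ellipsoid. Here $m$ is the number of degrees of freedom of the tuned ridge fit, and $v$ measures how many directions that fit resolves only in part. Since $v\le m\le2F$, we have $\Reg(\X)=F-O(\log(2+F))$. In particular $\Reg(\X)/F\to1$ whenever $F\to\infty$, which gives the sharp constant in Mourtada's characterization.

\subsection{Closed Forms for Isotropic Designs}

For $0<u<\min(N,D)$ define
\begin{align*}
A(u)&=-\frac N2\log\Big(1-\frac uN\Big)-\frac D2\log\Big(1-\frac uD\Big)+\frac14\log\Big(1-\frac{u^2}{ND}\Big),\\
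\nu(u)&=\Big(\frac1u+\frac1{N-u}+\frac1{D-u}\Big)^{-1}.
\end{align*}
Also let $\psi(\nu)=\E\max(Z+\sqrt\nu,0)$, where $Z\sim\mathcal N(0,1)$.

\begin{theorem}[Isotropic Code Lengths]\label{thm:closed}
Fix $s>0$ and let $N\to\infty$. The following hold uniformly over $D\ge N$.
\begin{enumerate}
\item[(a)] Let $u\in(0,N)$ solve $Du=s(N-u)(D-u)$, and put $\rho_0=(u-\nu(u))/D$. Then
\[
\Red=A(u)-\frac u2+\frac12\big(\log(1-\rho_0)+\rho_0\big)+o(1).
\]
\item[(b)] Let $\mu\in(0,N)$ solve $\mu^2=s(N-\mu)(D-\mu)$, and put $\nu=\nu(\mu)$. Then
\[
\E\Reg(\X)=A(\mu)-\frac12\log\frac{\mu+\nu}2+\log\psi(\nu)+o(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

The regret depends only on the non-zero singular values, so its law is symmetric in $N$ and $D$. Hence (b) holds whenever $\min(N,D)\to\infty$, with $\mu\in(0,\min(N,D))$. Three consequences are worth recording.
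\begin{itemize}
\item At the interpolation threshold $D=N$ we have $\mu=N\sqrt s/(1+\sqrt s)$, and
\[
\E\Reg(\X)=(N-1)\log(1+\sqrt s)+\tfrac14\log(1+2\sqrt s)+o(1).
\]
\item If $N\to\infty$ and $D/N\to\infty$, then $N-\mu\sim N^2/(sD)$ and $\E\Reg(\X)=\frac N2(\log(esD/N)+o(1))$. So the regret does not saturate. The reason is that its supremum lets $\bb$ align with the rows of $\X$, whereas in $\Red$ the parameter is chosen before the design is drawn.
\item The function $\psi$ describes a transition at $D\asymp N^2$. If $N^2/(sD)\to\nu<\infty$, the proof shows that the regret exceeds the log-volume of $\mathcal E/\sqrt{2\pi}$ by $\log(\sqrt{2\pi}\,e^{\nu/2}\psi(\nu))+o(1)$ in probability. This limit is zero only for $\nu=0$.
\end{itemize}

\section{Conclusion}

In power-constrained linear regression, both MDL code lengths are regularized log-determinants with an explicit correction. The redundancy selects $\lambda=D$, which is the regularization proposed by Cheema and Sugiyama, and it saturates in $D$. The regret selects the fixed point $\lambda=m$, and it keeps growing. Theorems~\ref{thm:red} and~\ref{thm:reg} are always accurate to an absolute constant, and their errors vanish as $\tau\to0$ and $v\to\infty$ respectively. These results concern code length, and we make no claim about the test error of a particular estimator.

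\appendix
\section*{Appendix}

\section{A Gaussian Averaging Lemma}

Both main proofs require the mean of a function that is concentrated where a weighted $\chi^2$ sum is near its expectation. This event may have small probability, so we need errors that are small relative to it.

Let $\bm z$ be a standard normal vector, $0<\eta\le1/4$ and $p_i\in[0,1]$. For $j=1,2$, let $c_{ij}\in[0,1]$ satisfy $\eta^2\sum_ic_{ij}\le1$. Define
\begin{gather*}
x=\eta\sum_ip_i(z_i^2-1),\qquad \kappa=\eta^2\sum_ip_i^2,\qquad \delta_j=\eta\sum_ic_{ij}(z_i^2-1),\\
M=1+|x|+|\delta_1|+|\delta_2|,\qquad \Omega=e^{-|x|/4+|\delta_1|/4}.
\end{gather*}
We call $\{M\le\eta^{-1/4}\}$ the \emph{central set}.

\begin{lem}[Gaussian Averaging]\label{lem:avg}
Let $J\ge0$ and $b\in\{1/4,1/8\}$.
\begin{enumerate}
\item[(a)] $\E[M^J\Omega]\le C_J(1+\kappa)^{-1/2}$.
\item[(b)] Let $r_0,r_1,r_2$ be non-random real polynomials, with $r_0,r_2$ even and $r_1$ odd. Suppose that
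\[
f(\bm z)=e^{-bx^2}\big[r_0(x)+\eta r_1(x)+\eta\delta_1r_2(x)+O(\eta^2M^J)\big]
\]
on the central set, and that $f=O(M^J\Omega)$ off it. Then, with $\tilde x\sim\mathcal N(0,2\kappa)$,
\[
\E f=\E\big[r_0(\tilde x)e^{-b\tilde x^2}\big]+O\big(\eta^2(1+\kappa)^{-1/2}\big).
\]
The constant depends only on $J$, the constants in the hypotheses, and bounds on the degrees and coefficients of the polynomials.
\end{enumerate}
\end{lem}

\begin{proof}
For fixed $c>0$ and $j\ge0$,
\begin{equation}\label{eq:int}
\int(1+|\omega|)^j(1+\kappa\omega^2)^2e^{-c\omega^2}(1+\omega^2)^{-\kappa/4}\,d\omega\le C_{c,j}(1+\kappa)^{-1/2}.
\end{equation}
Indeed, the last factor is at most $e^{-\kappa\omega^2/8}$ for $|\omega|\le1$, and at most $2^{-\kappa/4}$ otherwise. Concavity of the logarithm also gives
\begin{equation}\label{eq:prod}
\prod_i(1+\eta^2p_i^2\omega^2)^{-1/4}\le(1+\omega^2)^{-\kappa/4}.
\end{equation}

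(a) Let $S$ be one of the four variables $(\pm\delta_1\pm\delta_2)/2$. Then $S=\sum t_i(z_i^2-1)$ with $|t_i|\le1/4$ and $\sum t_i^2\le1$. In this range $e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$, so by \eqref{eq:prod},
\[
|\E e^{S+\im\omega x}|=\prod_i\frac{e^{-t_i}}{\sqrt{1-2t_i}}\Big(1+\frac{4\eta^2p_i^2\omega^2}{(1-2t_i)^2}\Big)^{-1/4}\le e^2(1+\omega^2)^{-\kappa/4}.
\]
Write $e^{-(x-j)^2}$ as a Fourier integral and use \eqref{eq:int}. This gives $\E e^{S-(x-j)^2}\le C(1+\kappa)^{-1/2}$ for all $j\in\mathbb Z$. The claim follows from
\[
M^J\Omega\le C_Je^{-|x|/8+(|\delta_1|+|\delta_2|)/2}\le C_J'\sum_S\sum_{j\in\mathbb Z}e^{-|j|/8}e^{S-(x-j)^2}.
\]

(b) Off the central set, $1\le\eta^2M^8$. Hence, for some $J'$, the function $f$ differs from $e^{-bx^2}[r_0+\eta r_1+\eta\delta_1r_2]$ by $O(\eta^2M^{J'}\Omega)$ everywhere. By (a), it is enough to average these three terms.

The characteristic function $\chi(\omega)=\E e^{\im\omega x}$ has modulus $\prod(1+4\eta^2p_i^2\omega^2)^{-1/4}$, which is bounded by \eqref{eq:prod}. Its argument is
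\[
\sum_i\big[\tfrac12\arctan(2\eta p_i\omega)-\eta p_i\omega\big]=O(\eta\kappa|\omega|^3).
\]
From $0\le t-\log(1+t)\le t^2/2$ for $t\ge0$, we get $0\le|\chi|-e^{-\kappa\omega^2}\le2\eta^2\kappa\omega^4|\chi|$. Therefore
\begin{equation}\label{eq:cf1}
\E\cos\omega x=e^{-\kappa\omega^2}+O\big(\eta^2(\kappa\omega^4+\kappa^2\omega^6)|\chi|\big),\qquad
\E\sin\omega x=O(\eta\kappa|\omega|^3|\chi|).
\end{equation}
Next,
\[
\E[\delta_1e^{\im\omega x}]=\chi(\omega)\cdot\eta\sum_ic_{i1}\Big(\frac1{1-2\im\eta p_i\omega}-1\Big).
\]
The factor multiplying $\chi$ has real part $O(\eta\omega^2)$ and imaginary part $O(|\omega|)$. Hence
\begin{equation}\label{eq:cf2}
\E[\delta_1\cos\omega x]=O\big(\eta(\omega^2+\kappa\omega^4)|\chi|\big).
\end{equation}
For an even polynomial $r$ we can write $r(x)e^{-bx^2}=\int\hat r(\omega)e^{-\omega^2/(4b)}\cos(\omega x)\,d\omega$, where $\hat r$ is a polynomial. For odd $r$ the same holds with the sine. Insert \eqref{eq:cf1} and \eqref{eq:cf2}, note that $e^{-\kappa\omega^2}=\E\cos\omega\tilde x$, and bound the errors by \eqref{eq:int}.
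\end{proof}

We will use the Gaussian integrals
\begin{equation}\label{eq:gauss}
\E e^{-b\tilde x^2}=(1+4b\kappa)^{-1/2},\qquad \E[\tilde x^2e^{-b\tilde x^2}]=2\kappa(1+4b\kappa)^{-3/2}.
\end{equation}

\section{Proof of Theorem \ref{thm:red}}\label{app:red}

Here $\lambda=D$. Put
\[
\Psi=L(D)+\frac\rho2+\frac12\log\frac{1+w}D .
\]
We must show that $\Red=\E\Psi+O(\tau)$. Note that $\E(1+w)^{-1}\le\tau$.

\subsection{Upper Bound}

Let $\eta=(w+16)^{-1/2}$ and $x=\eta W$, so that $1+\kappa=(D+16)/(w+16)$. Define
\[
H(x)=\begin{cases}x^2/4,&|x|\le1/\eta,\\ |x|/(2\eta)-1/(4\eta^2),&|x|>1/\eta.\end{cases}
\]
This function is $1/(2\eta)$-Lipschitz, and $|x|-1\le H(x)\le x^2/4$. We use the code $\mathsf Q=\mathsf Q_0e^{-H(x)}/\mathcal Z$, where $\mathcal Z$ is the normalizing constant. Lemma~\ref{lem:avg}(b), with $c_{ij}=0$, gives
\[
\log\mathcal Z\le-\frac12\log(1+\kappa)+C\eta^2\le\frac12\log\frac{1+w}D+\frac{C'}{1+w}.
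\]

Fix an admissible $\bb$. The code depends on $\X$ only through $\X\X\T$, and $\X\bm O$ has the law of $\X$ for every orthogonal $\bm O$. So $\E_{\X}\KL(\mathsf P_{\bb}\|\mathsf Q)$ is unchanged if $\bb$ is replaced by an independent uniform vector of the same norm. Given $\X$, Lemma~\ref{lem:sphere} then applies, and
\[
\E H(x)\le\frac{\Var x}4+\frac{|\E x|}{2\eta}\le\frac\rho2+\frac{\rho\ell}2\le\frac\rho2+\frac{k(D)}{2D}\,\ell .
\]
The last term cancels the corresponding term in Lemma~\ref{lem:sphere}. Thus, given $\X$,
\[
\E\KL(\mathsf P_{\bb}\|\mathsf Q)=\E\KL(\mathsf P_{\bb}\|\mathsf Q_0)+\E H(x)+\log\mathcal Z\le\Psi+\frac{C'}{1+w}.
\]
Averaging over $\X$ proves the upper bound.

\subsection{Lower Bound}

\paragraph{The prior.} Let $U$ be the sum of two independent uniform variables on $[0,\tau/2]$. Its density $g$ is at most $2/\tau$. Give $\bm\xi$ the density proportional to
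\[
g(D-\|\bm\xi\|_2^2)\,e^{-\|\bm\xi\|_2^2/2}.
\]
This density is rotation invariant, so it defines a prior on admissible $\bb$ that does not depend on $\X$. Let $\bar{\mathsf P}$ be the resulting mixture given $\X$, and let $K=\KL(\bar{\mathsf P}\|\mathsf Q_0)$. The mixture minimizes the divergence averaged over the prior. Hence $\Red\ge\E I$, where, by Lemma~\ref{lem:sphere},
\begin{equation}\label{eq:I}
I:=\E_{\bb}\KL(\mathsf P_{\bb}\|\bar{\mathsf P})=\E_{\bb}\KL(\mathsf P_{\bb}\|\mathsf Q_0)-K\ge L(D)-\frac\tau2-K .
\end{equation}

To compute $K$, fix $\X$ and take expectations under the \emph{Gaussian} prior $\bm\xi\sim\mathcal N(\bm0,\bm I)$. Then $\bm z$ is standard normal, and given $\bm z$ the $\xi_i$ are independent $\mathcal N(\sqrt{p_i}z_i,q_i)$ variables. With $T=\|\bm\xi\|_2^2$, Bayes' rule gives
\[
\frac{\bar{\mathsf P}}{\mathsf Q_0}(\bm z)=\frac{\E[g(D-T)\mid\bm z]}{\E g(D-T)}.
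\]
The $\chi^2_D$ density is at least $cD^{-1/2}$ on $(D-1,D]$. So for every $\X$,
\begin{equation}\label{eq:crude}
K\le\tfrac12\log D+\log(C/\tau).
\end{equation}
We claim that, for a large absolute constant $w_*$,
\begin{equation}\label{eq:fine}
K=-\frac\rho2-\frac12\log\frac wD+O(1/w)\qquad\text{if } w\ge\max(w_*,\tau^{-1/4}).
\end{equation}

\paragraph{The conditional cumulants.} To prove \eqref{eq:fine}, use the notation of Lemma~\ref{lem:avg} with $\eta=w^{-1/2}$, $c_{i1}=p_iq_i$ and $c_{i2}=p_iq_i^2$. Then $\eta$ is small, $\tau\ge\eta^8$, and $1+\kappa=D/w$. Let
\[
h(\bm z)=\eta^{-1}\E[g(D-T)\mid\bm z].
\]
If $U$ is independent of $(\bm\xi,\bm z)$, then $h$ is the conditional density of $\eta(T-D+U)$ at zero. For complex $\zeta$ with $\operatorname{Re}\zeta<1/(2\eta)$ we have $\E[e^{\zeta\eta(T-D)}\mid\bm z]=e^{\Lambda(\zeta)}$, where
\[
\Lambda(\zeta)=\sum_i\Big[-\frac12\log(1-2\eta\zeta q_i)+\frac{\eta\zeta p_iz_i^2}{1-2\eta\zeta q_i}-\eta\zeta\Big].
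\]
For $|\eta\zeta|\le1/4$ this equals
\[
\zeta x+\sum_{j\ge2}2^{j-1}(\eta\zeta)^j\sum_i\Big(\frac{q_i^j}j+p_iq_i^{j-1}z_i^2\Big).
\]
The inner sums decrease in $j$, and the one for $j=2$ is $\eta^{-2}(\frac12+\eta\delta_1)$. With $\gamma=\eta^2\sum(\frac43q_i^3+4p_iq_i^2)\in[0,2]$, we obtain
\begin{align}
\Lambda(\pm1)&=\pm x+O(1+\eta|\delta_1|),\label{eq:L1}\\
\Lambda(\zeta)&=\zeta x+(1+2\eta\delta_1)\zeta^2+\eta(\gamma+4\eta\delta_2)\zeta^3+O\big(\eta^2|\zeta|^4(1+\eta|\delta_1|)\big).\label{eq:L2}
\end{align}

\paragraph{Off the central set.} For either sign, $g(D-T)\le(2e/\tau)e^{\pm\eta(T-D)}$. By \eqref{eq:L1}, for small $\eta$,
\[
h\le C\eta^{-9}e^{-|x|+|\delta_1|/8}.
\]
Here $\eta^{-1}\le M^4$, and always $|h\log h|\le\sqrt h+h^2$. So both $h$ and $h\log h$ are $O(M^{72}\Omega)$.

\paragraph{On the central set.} Put $\zeta=-x/2+\im\omega$. The transform
\[
\E e^{\eta\zeta U}=\Big(\frac{e^{\eta\zeta\tau/2}-1}{\eta\zeta\tau/2}\Big)^2
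\]
has modulus at most $C\min\{1,(\eta\tau\omega)^{-2}\}$, whose integral over $\omega$ is $O(\eta^{-9})$. Fourier inversion of the exponentially tilted density is therefore valid, and it gives
\[
h=\frac1{2\pi}\int e^{\Lambda(\zeta)}\,\E e^{\eta\zeta U}\,d\omega .
\]
Note that $\zeta x+\zeta^2=-x^2/4-\omega^2$. For $|\omega|\le\eta^{-1/4}$ we have $\eta(M+|\omega|)^3\le8\eta^{1/4}$. By \eqref{eq:L2}, the integrand in this range is
\[
e^{-x^2/4-\omega^2}\Big[1+\eta\Big(\frac\tau2\zeta+2\delta_1\zeta^2+\gamma\zeta^3\Big)+O\big(\eta^2(M+|\omega|)^6\big)\Big].
\]

For the remaining range, observe that $\operatorname{Re}\Lambda$ decreases in $|\omega|$. Indeed, $|1-2\eta\zeta q_i|$ increases, and
\[
\operatorname{Re}\frac{\eta\zeta}{1-2\eta\zeta q_i}=\frac1{2q_i}\Big(\operatorname{Re}\frac1{1-2\eta\zeta q_i}-1\Big)
\]
decreases. Applying \eqref{eq:L2} at $|\omega|=\eta^{-1/4}$, we see that this range contributes at most $C\eta^{-9}e^{-\eta^{-1/2}}e^{-x^2/4}=O(\eta^2e^{-x^2/4})$.

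The integral $\int\zeta^je^{-\omega^2}d\omega$ is a real polynomial in $x$ with the parity of $j$. For $j\le3$, restricting it to $|\omega|\le\eta^{-1/4}$ changes it by $O(\eta^2M^3)$. Hence
\[
h=\frac{e^{-x^2/4}}{\sqrt{4\pi}}\big[1+\eta r_1(x)+\eta\delta_1r_2(x)+O(\eta^2M^6)\big],
\]
where $r_1$ is odd of degree at most three, $r_2$ is even of degree two, and their coefficients are bounded. The bracket is $1+O(\eta^{1/4})$, so we may expand its logarithm. With $r_0(x)=-x^2/4-\frac12\log(4\pi)$,
\[
h\log h=\frac{e^{-x^2/4}}{\sqrt{4\pi}}\big[r_0+\eta(1+r_0)(r_1+\delta_1r_2)+O(\eta^2M^8)\big].
\]

\paragraph{Averaging.} Lemma~\ref{lem:avg}(b) applies to $h$ and to $h\log h$. By \eqref{eq:gauss} and the identity $\kappa/(1+\kappa)=\rho$,
\[
\E h=\frac{1+O(\eta^2)}{\sqrt{4\pi(1+\kappa)}},\qquad
\E[h\log h]=\frac{-\rho/2-\frac12\log(4\pi)+O(\eta^2)}{\sqrt{4\pi(1+\kappa)}}.
\]
Since $K=\E[h\log h]/\E h-\log\E h$, this proves \eqref{eq:fine}.

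Now let $\X$ be random again. When $w\ge\max(w_*,\tau^{-1/4})$, \eqref{eq:I} and \eqref{eq:fine} give $I\ge\Psi-\tau/2-C/(1+w)$. Otherwise \eqref{eq:crude} gives $I\ge\Psi-C\log(e/\tau)$. By Markov's inequality for $(1+w)^{-2}$, the second case has probability at most $C\tau^{-1/2}\tau^2$. Therefore $\E I\ge\E\Psi-C\tau$.

\subsection{The Size of the Error}

Let $D\ge N$. At least $D-N$ of the $q_i$ equal one, so $w\ge\sum q_i\ge D-N$. By convexity, we also have $\sum q_i\ge D/(1+s\|\X\|_F^2/D^2)$. Since $\E\|\X\|_F^4\le3(ND)^2$, it follows that $\tau\le1/D+\sqrt3\,sN/D^2\le(1+2s)/D$. \qed

\section{Proof of Theorem \ref{thm:reg}}\label{app:reg}

Here $\lambda=m$. Let $v_*\ge16$ be a large absolute constant. Use the notation of Lemma~\ref{lem:avg} with $\eta=\max(v,v_*)^{-1/2}$, $c_{i1}=p_iq_i$ and $c_{i2}=p_iq_i^2$. Then $\kappa=\eta^2(m-v)$. Putting $t=\eta\theta$ in Lemma~\ref{lem:exact} gives
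\[
G=\max_{\theta\ge-1/\eta}\{\theta x-\theta^2B(\theta)\},\qquad B(\theta)=\eta^2\sum_i\frac{p_iq_iz_i^2}{1+\eta\theta q_i}.
\]
We have $B(\pm1)\le2B(0)\le2(1+\eta|\delta_1|)$. The choices $\theta=\pm1$ therefore show that, for all $\bm z$,
\begin{equation}\label{eq:dom}
e^{-G/2}\le e^{1-|x|/2+\eta|\delta_1|}\le e\,\Omega .
\end{equation}

\subsection{The Case $v\ge v_*$}

Now $\eta^2v=1$. Let $\gamma=\eta^2\sum p_iq_i^2\in[0,1]$. On the central set, for $|\theta|\le2M$,
\[
B(\theta)=1+\eta\delta_1-\eta\theta(\gamma+\eta\delta_2)+O(\eta^2\theta^2).
\]
This is at least $3/4$ when $v_*$ is large. The objective is then negative at $\theta=\pm2M$ and zero at $\theta=0$. By concavity, its maximum lies in $[-2M,2M]$. On that interval it equals
\[
\frac{x^2}4-\Big(\theta-\frac x2\Big)^2+\eta(\gamma\theta^3-\delta_1\theta^2)+O(\eta^2M^4).
\]
The third term is $C\eta M^2$-Lipschitz there, and $-d^2+C\eta M^2|d|\le C^2\eta^2M^4/4$ for all real $d$. So the maximum is within $O(\eta^2M^4)$ of the value at $\theta=x/2$. Since $\eta M^3\le1$, we obtain
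\[
e^{-G/2}=e^{-x^2/8}\Big[1-\frac{\eta\gamma x^3}{16}+\frac{\eta\delta_1x^2}8+O(\eta^2M^6)\Big].
\]
By \eqref{eq:dom}, Lemma~\ref{lem:avg}(b) applies, and
\[
\E e^{-G/2}=(1+\kappa/2)^{-1/2}(1+O(\eta^2))=\sqrt{\frac{2v}{m+v}}\,\big(1+O(1/v)\big).
\]
Adding one to the numerator and the denominator changes the logarithm by $O(1/v)$. This proves \eqref{eq:reg}.

\subsection{The Case $v<v_*$}

It is enough to show that $\Reg(\X)=F-\frac12\log(1+m)+O(1)$. The upper bound follows from \eqref{eq:dom} and Lemma~\ref{lem:avg}(a), because $1+\kappa\ge\max(1,m/v_*)$.

For the lower bound, let $\mathcal J=\{i:p_i\ge1/2\}$ and $j=|\mathcal J|$. In \eqref{eq:wills}, replace $\mathcal E$ by its section along the coordinates in $\mathcal J$, and keep only the $\bm y$ that project into this section. This gives
\[
e^{\Reg(\X)}\ge\frac{2^{-j/2}}{\Gamma(1+j/2)}\prod_{i\in\mathcal J}\sqrt{a_i}.
\]
Since $a_i=mp_i/q_i$,
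\begin{equation}\label{eq:section}
\Reg(\X)-F\ge\frac12\sum_i\log\max(p_i,q_i)+\log\frac{(m/2)^{j/2}e^{-m/2}}{\Gamma(1+j/2)}.
\end{equation}
We have $|j-m|\le\sum\min(p_i,q_i)\le2v$, and the first term in \eqref{eq:section} is at least $-\sum\min(p_i,q_i)\ge-2v$. If $j=0$, the second term is $-m/2\ge-v$. If $j\ge1$, then $m\ge j/2$. Stirling's formula and $\log(m/j)\ge1-j/m$ then bound the second term below by
\[
-\frac{(j-m)^2}{2m}-\frac12\log j-C\ge-\frac12\log(1+m)-C'.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:closed}}\label{app:closed}

In this appendix the design is isotropic, $D\ge N$, and constants may depend on $s$.

\subsection{Wishart Estimates}

Let $k_0(\lambda)\in(0,N)$ solve $\lambda k_0=s(N-k_0)(D-k_0)$, and put $v_0=\nu(k_0)$. Logarithmic differentiation gives $-\lambda k_0'=v_0$. When $D/N$ converges, the expansion in part (ii) below is standard \cite{vs,bs}. We include a proof because we need uniformity in $D$.

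\begin{lem}[Wishart Statistics]\label{lem:wishart}
Fix $c>0$. For $\lambda\ge cN$, with constants depending on $c$ and $s$:
\begin{enumerate}
\item[(i)] $\E(k(\lambda)-k_0(\lambda))^2\le C$;
\item[(ii)] $\E L(\lambda)=A(k_0)-k_0/2+O(1/D)$;
\item[(iii)] for each $t>0$ there is a random $Y\ge0$ with $\E Y^2\le C_t$ such that
\[
e^{-2t}v_0(\lambda)-Y\le v(\lambda)\le e^{2t}v_0(\lambda)+Y .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Write $\bar k=\E k$ and $\bar v=\E v$, and recall that $v\le k\le N$. With $\bm R=(\X\X\T+\frac\lambda s\bm I)^{-1}$ we have $k=\sum_{i,j}X_{ij}(\bm R\X)_{ij}$. Gaussian integration by parts gives
\[
\bar k=\E[(D-k)\tr\bm R-\tr(\bm R^2\X\X\T)].
\]
Multiplying by $\lambda/s$ turns this into $\frac\lambda s\bar k=(N-\bar k)(D-\bar k)+\Var k-\bar v$. Subtracting the equation for $k_0$, we find
\begin{equation}\label{eq:loop}
\bar k-k_0=-\frac{\bar v-\Var k}{\lambda/s+N+D-\bar k-k_0}.
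\end{equation}
The denominator is at least $\lambda/s+D-N\ge c'(\lambda+D)$. Also $\|\nabla_{\X}k\|_F^2=\frac{4s}\lambda\sum p_iq_i^3$, so the Gaussian Poincar\'e inequality gives $\Var k\le4s\bar v/\lambda$. These bounds prove (i).

Let $\Delta=\lambda/s+N+D-2k_0=(ND-k_0^2)/k_0$. It increases in $\lambda$ and is at least $c'(\lambda+D)$. By \eqref{eq:loop} and (i),
\[
\bar k-k_0=-\bar v/\Delta+O\big(\bar v/(ND)\big).
\]
Integrate this against $dr/r$ over $r\ge\lambda$. The error term contributes $O(1/D)$, because $\int_\lambda^\infty\bar v\,dr/r=\bar k(\lambda)\le N$. Replacing $\bar v$ by $v_0$ in the main term also costs $O(1/D)$. To see this, write $(\bar v-v_0)/r=-(\bar k-k_0)'$ and integrate by parts, which gives the bound $2\sup_{r\ge\lambda}|\bar k-k_0|/\Delta(\lambda)$. Changing variables to $u=k_0(r)$, we obtain
\[
2\E L(\lambda)=\int_\lambda^\infty\bar k\,\frac{dr}r=\int_0^{k_0(\lambda)}\Big(\frac u{\nu(u)}-\frac u{ND-u^2}\Big)du+O(1/D).
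\]
The last integral is $2A(k_0)-k_0$, which proves (ii).

Direct differentiation shows that $\log v$ and $\log v_0$ are $1$-Lipschitz in $\log\lambda$. Hence $k(\lambda)-k(\lambda e^t)$ lies between $te^{-t}v(\lambda)$ and $te^tv(\lambda)$, and the same holds for $k_0$ and $v_0$. Applying (i) at $\lambda$ and $\lambda e^t$ proves (iii).
\end{proof}

\subsection{The Redundancy}

We have $u=k_0(D)$, so Lemma~\ref{lem:wishart}(ii) gives $\mathcal C=A(u)-u/2+O(1/D)$. Since $\rho=(k(D)-v(D))/D$, parts (i) and (iii) give $\rho-\rho_0\to0$ in probability. The equation for $u$ implies $\rho_0\le u/D\le s/(1+s)$. The variable $1-\rho+1/D$ is at most $2$, and its reciprocal has $L^2$ norm $D\tau\le1+2s$. Its logarithm is therefore uniformly integrable. Part (a) now follows from Theorem~\ref{thm:red}.

\subsection{The Regret}

\paragraph{The leading term.} We have $k_0(\mu)=\mu$. Also $\mu^2\ge s(N-\mu)^2$, so $\mu\ge N\sqrt s/(1+\sqrt s)$ and Lemma~\ref{lem:wishart} applies at $\lambda=\mu$. Since $L$ is convex in $\log\lambda$, we have $L(\lambda)\ge L(\mu)-\frac12k(\mu)\log(\lambda/\mu)$. Adding $\lambda/2$ and minimizing gives
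\[
0\le\frac\mu2+L(\mu)-F\le\frac12\Big(\mu-k(\mu)+k(\mu)\log\frac{k(\mu)}\mu\Big)\le\frac{(k(\mu)-\mu)^2}{2\mu}.
\]
Hence $\E F=A(\mu)+O(1/N)$. It remains to prove that $\E\Xi\to0$, where
\[
\Xi=\Reg(\X)-F+\frac12\log\frac{\mu+\nu}2-\log\psi(\nu).
\]

\paragraph{Uniform integrability.} Since $k$ is decreasing, $m$ lies between $\mu$ and $k(\mu)$. Since $|v'|\le|k'|$, we have $|v(m)-v(\mu)|\le|m-k(\mu)|$. So $m-\mu$ and $v(m)-v(\mu)$ are bounded in $L^2$. Theorem~\ref{thm:reg} and the estimate $\psi(\nu)\asymp\sqrt{1+\nu}$ give
\[
|\Xi|\le C+\Big|\log\frac{1+m}{1+\mu}\Big|+\Big|\log\frac{1+v(m)}{1+\nu}\Big|.
\]
By Lemma~\ref{lem:wishart}(iii) with $t=1$, this is bounded in $L^2$. It is therefore enough to show that $\Xi\to0$ in probability along every sequence on which $\nu$ has a limit in $[0,\infty]$.

\paragraph{The case $\nu\to\infty$.} Here $m/\mu\to1$ in probability. Taking $t$ arbitrarily small in Lemma~\ref{lem:wishart}(iii) shows that $v(m)/\nu\to1$ in probability. Since $\psi(\nu)/\sqrt\nu\to1$, Theorem~\ref{thm:reg} gives $\Xi\to0$.

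\paragraph{The case $\nu\to\nu_\infty<\infty$.} From $1/\nu\le1/\mu+2/(N-\mu)$ we see that $N-\mu$ is bounded. The equation for $\mu$ then gives $D\ge cN^2$. It follows that $N-\mu\to\nu_\infty$ and $N^2/(sD)\to\nu_\infty$.

With probability tending to one, all $N$ singular values of $\X$ are $\sqrt D+O(\sqrt N)$ \cite[Theorem 4.6.1]{vershynin}. Thus $N^2/a_i\to\nu_\infty$ uniformly over the non-zero $a_i$. This limit and those below hold in probability. Since $m/N\to1$, at $\lambda=m$ we get $Nq_i\to\nu_\infty$ uniformly, and so $\sum\log p_i\to-\nu_\infty$ and $N-m\to\nu_\infty$. Let $V=(2\pi)^{-N/2}\operatorname{vol}(\mathcal E)$. By Stirling's formula,
\begin{equation}\label{eq:V}
\log V-F=\frac12\sum_i\log p_i+\log\frac{(m/2)^{N/2}e^{-m/2}}{\Gamma(1+N/2)}=-\frac{\nu_\infty}2-\frac12\log(\pi N)+o(1).
\end{equation}
Rescaling the coordinates in \eqref{eq:wills} gives
\[
\frac{e^{\Reg(\X)}}V=\frac1{\mathbb B^N(1)}\int\exp\Big(-\frac12\min_{\|\bm\theta\|_2\le1}\sum_ia_i(y_i-\theta_i)^2\Big)d\bm y .
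\]
This ratio decreases in each $a_i$. It therefore lies between its values for the balls with squared radii $\max a_i$ and $\min a_i$. For a ball with squared radius $a$, it equals
\[
1+\int_0^\infty(1+t/N)^{N-1}e^{-at^2/(2N^2)}\,dt .
\]
When $N^2/a\to\nu_\infty$, dominated convergence gives the limit
\[
1+\int_0^\infty e^{t-t^2/(2\nu_\infty)}\,dt=\sqrt{2\pi}\,e^{\nu_\infty/2}\psi(\nu_\infty),
\]
where the integral is read as zero if $\nu_\infty=0$. Combining this with \eqref{eq:V} yields
\[
\Reg(\X)-F=-\tfrac12\log(N/2)+\log\psi(\nu_\infty)+o(1).
\]
Since $(\mu+\nu)/N\to1$, we again have $\Xi\to0$. \qed

\end{document}
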